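# Storage capacity without spurious attractors in networks with non-reciprocal binary synapses and sparse memories

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feng and Brunel found by a replica calculation that $N$ neurons with clipped Hebbian synapses store $N/(\pi f|\log f|)$ patterns at small coding level $f$. This capacity places no limit on spurious attractors. We ask how much of it survives when they are forbidden. We take $f\to0$ with $N\ge f^{-2}$, and use linear inhibition and asynchronous updates in a fixed order. The clipping thresholds have an arbitrarily small jitter, and an arbitrarily small fraction of retrieval errors is allowed. We prove that the whole capacity survives if each pattern is stored as two random halves that fire in alternation, either half serving as the cue. Every initial state then leads to one memory or to silence. For static memories and bounded rules acting on the Hebbian term, we find the exact threshold. It is the usual capacity divided by $1+\max(\tau,0)$, where $\tau$ is the correlation between reciprocal synapses. The best binary rule in this class is not symmetric, and exceeds the clipped rule by 27%. As the connection probability tends to zero, non-reciprocal rules attain the entropy bound over all binary matrices, which is twice the bound for symmetric matrices.

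## 1 Introduction

An attractor network signals recall by persistent activity. This signal is reliable only if persistent activity is confined to the memories. Hebbian networks usually have many other attractors, including mixtures of patterns and states unrelated to any pattern [1,2]. The usual storage capacity ignores them.

For patterns with a small coding level $f$, Tsodyks and Feigel'man obtained the capacity $N/(2f|\log f|)$ [3]. Feng and Brunel [4], extending work of Sompolinsky [5], found that clipping the synapses to two values costs only a factor $\pi/2$. This matches the replica bound of Gutfreund and Stein for all binary matrices [6], so the number of stable patterns is not expected to improve. Their results do, however, show that spurious attractors cannot be neglected. When the clipping threshold is raised until the connection probability is 0.1, their capacity corresponds to $0.171N^2$ nats. A symmetric binary matrix of that density has entropy at most $0.163N^2$ nats. Its attractors therefore cannot be just the memories.

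Two remedies are classical: global inhibition [7] and asymmetric synapses [8–10]. Temporally asymmetric Hebbian rules store cycles [11,12], and mean-field theory shows that they can remove the feedback of a neuron on itself [13,14]. Our construction combines these ideas. Rigorous results on learned random patterns mostly concern the neighborhood of the patterns [15–18]. A recent rigorous construction of many stable cycles uses a prescribed architecture [19]. We know of no published result that excludes all spurious attractors, including cycles, up to the capacity found in [4].

In this paper we construct such a network, for every connection probability (Theorem 1). Its memories have period two. We then show that Hebbian rules for static memories cannot do as well, by finding their exact threshold (Theorem 2). Finally, we compare both kinds of network with an upper bound valid for all binary matrices (Theorem 3). The proofs are in the Appendix and use no replica assumption.

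## 2 Results

### 2.1 Storage capacity without spurious attractors

We identify a state of the $N$ binary neurons with its set of active neurons, and distances are Hamming distances. The patterns $\eta^1,\dots,\eta^p$ contain each neuron independently with probability $f$. We set

$$L=\log(1/f),\qquad p=\lfloor aN/(fL)\rfloor ,$$

where the load $a>0$ is fixed. To leading order, the patterns carry $aN^2$ nats. "With high probability" (w.h.p.) means with probability tending to one along every sequence with $f\to0$ and $Nf^2\ge1$. This covers the order of limits in [4], where $N\to\infty$ first.

**Memories.** Each pattern is stored as a sequence of states $\xi^\mu(t)$ of period $m\in\{1,2\}$.

- For *static* memories, $m=1$ and $\xi^\mu(t)=\eta^\mu$.
- For *alternating* memories, $m=2$. A fair coin assigns each neuron of $\eta^\mu$ to either $\xi^\mu(0)$ or $\xi^\mu(1)$.

About $k=fN/m$ neurons are active at a time.

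**Learning rule.** Neurons are updated one at a time in the order $1,\dots,N$, and one pass is called a sweep. The Hebbian term correlates the new state of neuron $i$ with the current state of neuron $j$:

$$x_{ij}=\frac1\sigma\sum_{\mu=1}^p y^\mu_{ij},\qquad y^\mu_{ij}=\sum_{t=1}^m\Big(\xi_i^\mu(t)-\frac fm\Big)\Big(\xi_j^\mu(t-\mathbf 1_{j>i})-\frac fm\Big).\tag{1}$$

Here $\sigma^2=(ak/L)(1+O(f))$ is chosen so that $x_{ij}$ has variance one. For $m=1$ this is the term used in [4]. The weights are

$$W_{ij}=F(\hat x_{ij},\omega_{ij}),\qquad \hat x_{ij}=\frac{x_{ij}+wZ_{ij}}{\sqrt{1+w^2}}\qquad(i\ne j).\tag{2}$$

The function $F$ is fixed, measurable and $[0,1]$-valued. The $Z_{ij}$ are independent standard Gaussians, and the jitter $w>0$ is fixed but arbitrary. The labels $(\omega_{ij},\omega_{ji})$ are independent over unordered pairs, with a fixed exchangeable law. Memories, jitter and labels are mutually independent.

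In the limit, $(x_{12},x_{21})$ becomes a pair $(x,x')$ of standard Gaussians. They are equal if $m=1$ and independent if $m=2$. Using this pair in Eq. (2), define

$$J=\mathbb E[xW_{12}],\qquad \kappa=\frac{J^2}{\operatorname{Var}W_{12}},\qquad \tau=\operatorname{Corr}(W_{12},W_{21}).$$

We assume $J>0$. In the notation of [4], $\kappa=1/(1+\Delta_0^2)$, and the mean-field capacity in the sparse coding limit is $a=\kappa/2$.

**Dynamics.** During a sweep from $V$ to $V'$, neuron $i$ sees the set

$$B=[V'|V]_i=\{j<i:j\in V'\}\cup\{j>i:j\in V\}.$$

It fires, meaning $i\in V'$, if and only if

$$h_i(B):=\frac1k\sum_{j\in B}A_{ij}\ \ge\ \theta+g\frac{|B|}{k},\qquad A_{ij}=\frac\sigma J\,(W_{ij}-\mathbb EW_{ij}).\tag{3}$$

As in [4], this is an excitatory network with a common threshold and instantaneous linear inhibition. The attractors are the periodic trajectories $V(t)$, where $t$ counts sweeps.

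Fix $\varepsilon>0$. A trajectory *follows* a sequence of states if it is within $\varepsilon k$ of it at all times. An attractor is *spurious* if it follows neither the silent state nor a time shift of a memory. The network is *$\varepsilon$-clean* if every memory is followed by some trajectory and no attractor is spurious.

#### 2.1.1 Convergence from arbitrary initial states

Let

$$a_*=\frac{\kappa}{2(1+\max(\tau,0))}.\tag{4}$$

**Theorem 1.** *Let $m\in\{1,2\}$, $a<a_*$ and $\varepsilon>0$. There are constants $\theta=g>0$, $r\in(0,\varepsilon]$ and $t_0$ such that w.h.p. the following hold.*

*(a) For all $\mu$ and $u$, if $V(0)$ is within $rk$ of $\xi^\mu(u)$, then $V(t)$ is within $rk$ of $\xi^\mu(t+u)$ for all $t\ge 0$.*

*(b) Let $t_*=\lceil\log_2(1/f)\rceil+t_0$. For every initial state there are $\mu$, $u$ and $t_1\in[t_*,\infty]$ such that $V(t)$ is within $\varepsilon k$ of $\xi^\mu(t+u)$ for $t_*\le t<t_1$, and $|V(t)|\le\varepsilon k$ for $t>t_1$.*

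*In particular, the network is $\varepsilon$-clean.*

The factor $1+\tau$ has a simple origin. The total input that a set of neurons gives to itself contains both $W_{ij}$ and $W_{ji}$. Positive reciprocity increases the variance of this sum, and so makes self-sustaining sets more likely to arise by chance.

#### 2.1.2 Alternating memories reach the full capacity

Let $\phi$ be the standard Gaussian density, $\Phi$ its upper tail, and $\Theta$ the Heaviside function. The clipped rule $W_{ij}=\Theta(\hat x_{ij}-T)$ has limiting connection probability $R=\Phi(T)$, and $J=\phi(T)/\sqrt{1+w^2}$. For alternating memories $\tau=0$, so

$$a_*=\frac{a_{\rm FB}(R)}{1+w^2},\qquad a_{\rm FB}(R)=\frac{\phi(T)^2}{2R(1-R)}.\tag{5}$$

The function $a_{\rm FB}$ is the sparse coding limit of the capacity in [4], and $a_{\rm FB}(1/2)=1/\pi$. Since $w$ is arbitrary, every load below that capacity can be stored in an $\varepsilon$-clean network with binary synapses.

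#### 2.1.3 The exact threshold for static memories

**Theorem 2.** *Let $m=1$ and $a>a_*$. There is $\varepsilon>0$ such that, for every fixed $\theta,g\ge0$, w.h.p. the network is not $\varepsilon$-clean. Either some memory is followed by no trajectory, or there are at least $e^{ckL}$ spurious attractors, where $c>0$ is a constant.*

For the clipped rule with static memories, $\tau\to1$ as $w\to0$, and the threshold tends to $a_{\rm FB}(R)/2$. This is not the best static rule. For $m=1$, Eq. (4) gives

$$a_*\le\tfrac14\operatorname{Corr}(x,\,W_{12}+W_{21})^2,\tag{6}$$

with equality when $\tau\ge0$. Thus no static rule of the form (2) exceeds $1/4<1/\pi$, even with graded weights.

For binary weights, $W_{12}+W_{21}$ takes three values. The best three-level approximation of a standard Gaussian has mean square error $0.190\ldots$, equally spaced levels, and thresholds $\pm T_0$ with $T_0\approx0.612$ [20,21]. Hence $a_*\le0.202\ldots$. As $w\to0$, this bound is attained by

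$$W_{ij}=\Theta(\hat x_{ij}-\omega_{ij}T_0),\tag{7}$$

where $\omega_{ij}=-\omega_{ji}$ is a fair sign. Indeed, $W_{12}+W_{21}$ is then the optimal quantizer up to an affine map, and $\tau=4\Phi(T_0)-1\approx0.081$ is positive. The threshold is 27% above the value $1/(2\pi)$ of the clipped rule.

### 2.2 Upper bound over all binary matrices, and sparse connectivity

Let $H(R)=-R\log R-(1-R)\log(1-R)$. We now allow any 0/1 matrix with zero diagonal, and any common firing threshold that is a function of $|B|$. Both may depend on the memories in any way.

**Theorem 3.** *Let $m\in\{1,2\}$ and $0<R\le1/2$. If $(1-4\varepsilon)a>H(R)$, then w.h.p. no such network with at most $RN^2$ nonzero weights is $\varepsilon$-clean. For symmetric matrices, the same holds if $(1-4\varepsilon)a>H(R)/2$.*

As $R\to0$, we have $\phi(T)\sim RT$ and $T^2\sim2\log(1/R)$. Therefore $a_{\rm FB}(R)\sim R\log(1/R)\sim H(R)$, and the alternating network is asymptotically optimal among all binary matrices.

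In this limit static memories suffice. Allow only one direction for each pair of neurons:

$$W_{ij}=\omega_{ij}\Theta(\hat x_{ij}-T'),\qquad \Phi(T')=2R,\tag{8}$$

where $\omega_{ij}=1-\omega_{ji}$ is a fair bit. Then $\tau<0$, and as $w\to0$,

$$a_*\to\frac{\phi(T')^2}{8R(1-R)}.$$

This is also asymptotic to $H(R)$ as $R\to0$. Table 1 gives numerical values. The alternating network exceeds every symmetric matrix at $R=0.1$, and rule (8) does so at $R=0.01$.

| | $R=0.5$ | $R=0.1$ | $R=0.01$ |
|---|---|---|---|
| Capacity in [4], spurious attractors allowed | 0.318 | 0.171 | 0.0359 |
| Clean: static, clipped rule | 0.159 | 0.086 | 0.0179 |
| Clean: static, rule (7) at $R=0.5$, otherwise (8) | 0.202 | 0.109 | 0.0296 |
| **Clean: alternating, clipped rule** | **0.318** | **0.171** | **0.0359** |
| Clean: upper bound, symmetric matrices | 0.347 | 0.163 | 0.0280 |
| Clean: upper bound, all matrices | 0.693 | 0.325 | 0.0560 |

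Table 1: Load $a$ in the sparse coding limit, followed by $w,\varepsilon\to0$.

## 3 Discussion

The capacity found by Feng and Brunel is compatible with a much stronger guarantee than stability: the memories and the silent state can be the only attractors. For static memories and rules of the form (2), reciprocal connections carry a cost, which Eq. (4) gives exactly. Alternation avoids this cost because the two synapses of a pair record different coincidences.

The results have limits. They are asymptotic and give no numerical guarantee at, say, $f=0.01$. The basins we prove have a small constant relative radius. An alternating memory must be cued by a noisy copy of one of its halves, and it relies on the fixed update order. (For static memories, the absence of spurious *fixed points* holds for every order.) Theorem 2 requires $w>0$, so it covers the exact rule of [4] only as a limit. At fixed $R$, the optimum over non-local learning rules remains open between $a_{\rm FB}(R)$ and $H(R)$.

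## Appendix

Constants may depend on the rule, on $a$, and on parameters said to be fixed. Since $Nf^2\ge1$, we have $k\ge1/(2f)$ and $k\ge\sqrt N/2$. Hence $\log p=o(k)$ and $L/\sigma\to0$. Chernoff bounds show that w.h.p., for all $i$, $t$ and $\mu\ne\nu$,

$$|\eta^\mu|=mk+o(k),\qquad \big|[\xi^\mu(t)|\xi^\mu(t-1)]_i\big|=k+o(k),\qquad|\eta^\mu\cap\eta^\nu|=o(k).\tag{9}$$

All arrays have zero diagonal. Put $\rho_0=2a/\kappa$, $\rho=a/a_*$, and

$$\langle c,c'\rangle=k^{-2}\sum_{i\ne j}c_{ij}c'_{ij},\qquad q(c)=\rho_0\big(\langle c,c\rangle+\tau\langle c,c^{\mathsf T}\rangle\big).$$

For nonnegative $c$ we have $0\le q(c)\le\rho\langle c,c\rangle$. For a set $\Lambda$ of pattern indices, define the signal

$$A^\Lambda_{ij}=\sum_{\mu\in\Lambda}\sum_{t=1}^m\xi_i^\mu(t)\,\xi_j^\mu(t-\mathbf 1_{j>i}).$$

A pattern is *$\delta$-heavy* for a set $U$ if it has more than $\delta k$ neurons in $U$.

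### I. Exponential moments of synaptic sums

The following lemma gives a rigorous large-deviation form of the signal-plus-noise description in [4,5]. We use Lindeberg's replacement method (see [22]).

**Lemma 1.** *For every $K$ there is $\delta_0>0$ such that the following holds for all fixed $\delta\in(0,\delta_0]$ and $\ell$. Let $|U|\le Kk$ and $|\Lambda|\le\ell$, and let $c$ be an array on $U\times U$ with $|c_{ij}|\le K$. Let $\mathcal E$ be the event that no pattern outside $\Lambda$ is $\delta$-heavy for $U$. Then, uniformly in $U$, $\Lambda$, $c$ and the conditioning,*

$$\log\mathbb E\Big[e^{kL\langle c,A-A^\Lambda\rangle}\mathbf 1_{\mathcal E}\,\Big|\,(\xi^\mu)_{\mu\in\Lambda}\Big]=\tfrac14kL\,q(c)+o(k).$$

*Proof.* Write $b=L/k$. Then $b\asymp\sigma^{-2}$ and $b=O(fL)$.

*Step 1: one memory.* For each pair $e=\{i,j\}\subset U$, let $G_e$ be a function of $y_e=(y_{ij},y_{ji})$ with first derivatives $O(b)$ and second derivatives $O(b/\sigma)$. Let $\mathcal L$ be the event $|\eta\cap U|\le\delta k$. We claim that

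$$\mathbb E\big[e^{\sum_eG_e(y_e)}\mathbf 1_{\mathcal L}\big]=e^{O(f^3L^3)}\prod_e\mathbb Ee^{G_e(y_e)}.\tag{10}$$

Let $\chi_i$ be the value of neuron $i$ in this memory, either inactive or one of $m$ active values. Put $\pi_i=\eta_i+f$, so that $|y_{ij}|\le2\pi_i\pi_j$. Decompose

$$G_e-\mathbb EG_e=G^{(1)}_{ij}(\chi_i)+G^{(1)}_{ji}(\chi_j)+G^{(2)}_{ij}(\chi_i,\chi_j),$$

where each term has mean zero in each of its arguments. The linear Taylor term of $G_e$ contributes only to $G^{(2)}$, and the remainder is $O(b\pi_i\pi_j/\sigma)$. Thus

$$|G^{(1)}_{ij}|\le Cbf\pi_i/\sigma,\qquad|G^{(2)}_{ij}|\le Cb\pi_i\pi_j.$$

Let $Q_1$ and $Q_2$ be the sums of the terms of each kind.

The sum $Q_1$ has one independent centered term of size $O(fL\pi_i/\sigma)$ for each neuron. All positive integer moments of $\pi_i$ are $O(f)$, and $kf\ge1/2$. So $\mathbb EQ_1^2=O(f^3L^3)$ and $\mathbb EQ_1^4=O(f^6L^6)$. Hoeffding's lemma gives $\mathbb Ee^{8|Q_1|}=O(1)$.

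In $\mathbb EQ_2^4$, a product of four terms vanishes unless each of its neurons occurs at least twice. It then involves $v\le4$ neurons and has expectation $O(b^4f^v)$. There are $O(k^v)$ such products, so $\mathbb EQ_2^4=O(f^4L^4)$.

Next we bound $\mathbb E[e^{\pm8Q_2}\mathbf 1_{\mathcal L}]$. For a uniformly random $I\subset U$,

$$Q_2=2\,\mathbb E_I\sum_{i\in I,\ j\in U\setminus I}G^{(2)}_{ij}.$$

By Jensen's inequality we may fix $I$, and we keep only the restriction $|\eta\cap(U\setminus I)|\le\delta k$. For $i\in I$, put

$$z_i(s)=\pm16\sum_{j\in U\setminus I}G^{(2)}_{ij}(s,\chi_j).$$

Under the restriction, $|z_i(s)|\le Cb(\delta k+Kkf)\le L/2$ if $\delta_0$ is small. The variable $z_i(\chi_i)$ is centered in $\chi_i$, so its inactive value is at most $2f$ times its largest active value, in absolute value. From $e^z\le1+z+z^2e^{|z|}/2$ we get

$$\mathbb E_{\chi_i}e^{z_i(\chi_i)}\le\exp\Big(\sqrt f\sum_{s\text{ active}}z_i(s)^2\Big).$$

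Multiply over $i\in I$ and drop the restriction. There are at most $2Kk$ variables $z_i(s)$, each sub-Gaussian with variance proxy $O(kb^2)$. By Jensen's inequality, the expectation of the product is at most $\max_{i,s}\mathbb E\exp(2Kk\sqrt f\,z_i(s)^2)$. This is $O(1)$ because $\sqrt fL^2\to0$.

For $Q=Q_1+Q_2$, Hölder's inequality now gives

$$\mathbb E[|Q|^3e^{|Q|}\mathbf 1_{\mathcal L}]\le\|Q\|_4^3\,\big(\mathbb E[e^{4|Q|}\mathbf 1_{\mathcal L}]\big)^{1/4}=O(f^3L^3).$$

Also $\mathbb P(\mathcal L^c)\le(eKf/\delta)^{\delta k}=O(f^{10})$. Therefore

$$\mathbb E[e^Q\mathbf 1_{\mathcal L}]=1+\tfrac12\Sigma+O(f^3L^3),\qquad \Sigma=\sum_e\mathbb E(G_e^{(2)})^2=O(f^2L^2).$$

On the other hand,

$$\sum_e\log\mathbb Ee^{G_e-\mathbb EG_e}=\tfrac12(1+O(b))\sum_e\operatorname{Var}G_e=\tfrac12\Sigma+O(f^3L^3).$$

This proves Eq. (10).

*Step 2: replacement.* Averaging $e^{kL\langle c,A\rangle}$ over $Z$ and $\omega$ gives $\exp\sum_e\psi_e(x_{ij},x_{ji})$. Each $e^{\psi_e}-1$ is a Gaussian convolution of a function bounded by $O(b\sigma)=O(1/\sigma)$. So the first and second derivatives of $\psi_e$ are $O(1/\sigma)$.

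For each $\mu\notin\Lambda$ in turn, replace the $y_e^\mu$ by copies that are independent over $e$, and remove the condition that $\mu$ is not heavy. Given all other variables, Eq. (10) applies. The logarithm of the expectation changes in total by $O(pf^3L^3)=O(kfL^2)=o(k)$. The pairs are now conditionally independent, and each keeps its original conditional law.

*Step 3: independent pairs.* We have $\sum_\mu\mathbb E|y^\mu_e/\sigma|^3=O(1/\sigma)$, and the covariance of $(x_{ij},x_{ji})$ is within $O(f)$ of its limit. Expectations of functions with three bounded derivatives are therefore within $O(f+1/\sigma)$ of their Gaussian values. Thus $A_{ij}$ and $A_{ji}$ have conditional variance $\sigma^2/\kappa$ and covariance $\tau\sigma^2/\kappa$, up to errors $O(\sigma^2(f+1/\sigma))$.

For the mean, write $x_{ij}=x^\circ+y^\Lambda/\sigma$, where $y^\Lambda=\sum_{\mu\in\Lambda}y_{ij}^\mu=A_{ij}^\Lambda+O(f)$. With $\bar F(x)=\mathbb E[W_{ij}\mid x_{ij}=x]$, the conditional mean of $W_{ij}$ is

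$$\mathbb E\bar F(x^\circ)+\sigma^{-1}y^\Lambda\,\mathbb E\bar F'(x^\circ)+O(\sigma^{-2}).$$

Since $\mathbb Ey^\Lambda=0$, the first term is $\mathbb EW_{ij}+O(\sigma^{-2})$. Gaussian integration by parts gives $\mathbb E\bar F'(x^\circ)=J+O(f+1/\sigma)$. So $A_{ij}$ has conditional mean $A^\Lambda_{ij}+O(f+1/\sigma)$.

The exponent for each pair is $O(1/\sigma)$. Its log-moment is its mean plus half its variance, up to $O(\sigma^{-3})$. Summing over pairs gives $kLq(c)/4+O(kL(f+1/\sigma))$, and the error is $o(k)$. ∎

### II. Bounds that hold for all states

A *test array of order $K$ on $U$* is specified by a list of $K$ pairs $(P,P')$ of subsets of $U$. Each row $i\in U$ is either zero or the indicator of $[P'|P]_i$ for one pair in the list. All other rows are zero.

**Lemma 2.** *Fix $K$ and $\varepsilon_1>0$. There are $\delta\in(0,1/2)$ and $\ell$ such that w.h.p. the following holds for every $U$ with $|U|\le Kk$. At most $\ell$ patterns are $\delta$-heavy for $U$. If $\Lambda$ contains them and $|\Lambda|\le\ell$, then every test array $c$ of order $K$ on $U$ satisfies*

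$$|\langle c,A-A^\Lambda\rangle|\le\sqrt{n\,q(c)}+\varepsilon_1,\qquad n=\frac1k\Big|U\setminus\bigcup_{\mu\in\Lambda}\eta^\mu\Big|.$$

*Proof.* Both $n$ and $q=q(c)$ are bounded. Choose $\varepsilon'>0$ so that $\sqrt{(n+\varepsilon')(q+\varepsilon')}\le\sqrt{nq}+\varepsilon_1$ throughout their range. The numbers $\lambda=2\sqrt{(n+\varepsilon')/(q+\varepsilon')}$ are bounded, so we can choose $\delta$ such that Lemma 1 applies to all the arrays $\pm\lambda c$. Put $\ell=\lceil2K/\delta\rceil$. By Eq. (9), more than $\ell$ heavy patterns would force $|U|>Kk$.

Fix $\Lambda$ and condition on its memories, which we may assume have at most $3k$ neurons each. Fix $U$ and $c$. By Markov's inequality and Lemma 1, the probability that $\mathcal E$ holds and the bound fails is at most $e^{-(n+\varepsilon')kL+o(k)}$.

There are $e^{o(k)}$ choices of $\Lambda$ and $n$. Given these, there are at most $e^{O(k)}\binom N{nk}\le e^{nkL+O(k)}$ sets $U$, and $e^{O(k)}$ arrays on each. The union bound is $e^{-\varepsilon'kL+O(k)}\to0$. ∎

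We need two consequences. Fix $u>0$. If $|U|\le uk$, Eq. (9) gives

$$0\le\langle c,A^\Lambda\rangle\le k^{-2}\sum_{\mu\in\Lambda}|\eta^\mu\cap U|^2\le u\min(u,2)+o(1).$$

Also $nq(c)\le\rho u^3$. Taking $\varepsilon_1=u^{3/2}$, we find that w.h.p. every test array of order one on at most $uk$ neurons satisfies

$$|\langle c,A\rangle|\le C_0u^{3/2},\qquad C_0=3+\sqrt\rho.\tag{11}$$

Next fix $r>0$, and suppose that $V\triangle S$, $V'\triangle S'$ and $D$ each have at most $rk+1$ elements. The indicators of $[V'|V]_i$ and $[S'|S]_i$ differ by

$$\mathbf 1_{[V'\setminus S'\,|\,V\setminus S]_i}-\mathbf 1_{[S'\setminus V'\,|\,S\setminus V]_i}.$$

Two applications of Eq. (11) with $u=4r$ give, w.h.p. for all such sets,

$$\Big|\frac1k\sum_{i\in D}\big(h_i([V'|V]_i)-h_i([S'|S]_i)\big)\Big|\le16C_0r^{3/2}.\tag{12}$$

For a pair of states $(S,S')$, let $B=[S'|S]_i$. The *margin* of neuron $i$ is $h_i(B)-\theta-g|B|/k$ if $i\in S'$, and the negative of this otherwise.

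**Lemma 3.** *Fix $\theta$, $g$ and $\beta>0$. For every sufficiently small fixed $r>0$, w.h.p. the following holds for all $(S,S')$. If at most $rk/2$ neurons have margin below $\beta$, then one sweep maps every state within $rk$ of $S$ to a state within $rk$ of $S'$.*

*Proof.* Suppose the sweep $V\to V'$ violates this. Let $D_0$ be the first $\lfloor rk\rfloor+1$ elements of $V'\triangle S'$. It contains a set $D$ of $\lceil rk/4\rceil$ neurons with margin at least $\beta$, all inside $S'$ or all outside it. For these neurons, field minus threshold has changed by at least $\beta$, always in the same direction.

The set $S'\triangle D_0$ agrees with $V'$ up to the last element of $D_0$, so we may use it in place of $V'$ in Eq. (12). This gives $\beta r/4\le16C_0r^{3/2}+3|g|r^2$, which is false for small $r$. ∎

### III. Proof of Theorem 1

Here $\rho<1$. Choose $0<\zeta\le\min(\varepsilon/10,1/100)$ with $\gamma=1-\zeta>\sqrt\rho$, and set $\theta=g=\gamma/2$.

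**Part (a).** Choose $\beta>0$ with $\sqrt\rho+3\beta<\gamma<1-3\beta$, and choose $r\le\min(\varepsilon,1)$ as in Lemma 3. Let $S=\xi^\mu(t)$ and $S'=\xi^\mu(t+1)$. By Eq. (9), every neuron has threshold $\gamma+o(1)$.

Let $D$ have $dk=\lceil rk/4\rceil$ elements, and let $c$ have rows $[S'|S]_i$ for $i\in D$. Apply Lemma 2 to $U=\eta^\mu\cup D$, with $\varepsilon_1=\beta r/8$ and $\Lambda$ the set of heavy patterns. This set contains $\mu$, and its other members contribute $o(1)$ to $\langle c,A^\Lambda\rangle$.

- If $D\subset S'$, memory $\mu$ contributes $d+o(1)$, and $n=0$. The mean field on $D$ is at least $1-\beta$.
- If $D\cap S'=\emptyset$, memory $\mu$ contributes zero, $n\le d$, and $q(c)\le\rho d+o(1)$. The mean field on $D$ is at most $\sqrt\rho+\beta$.

So fewer than $rk/4$ neurons of each kind have margin below $\beta$. Lemma 3 and induction prove (a).

**Part (b).** *Step 1: the activity becomes $O(k)$.* Choose an integer $M\ge2$ with $gM^2/21>C_0M^{3/2}$. We claim that every sweep satisfies $|V'|\le\max(|V|/2,Mk)$.

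Otherwise $U=V\cup V'$ has more than $Mk$ and at most $3|V'|$ elements. Let $c$ have rows $[V'|V]_i$ for $i\in V'$. Each of these neurons fires and sees all earlier elements of $V'$, so

$$\sum c_{ij}A_{ij}\ge g\binom{|V'|}2\ge\frac g{20}|U|(|U|-1).$$

Averaging over subsets of $U$ of size $\lfloor Mk\rfloor$, we find a restriction of $c$ with $\langle c,A\rangle\ge gM^2/21$. This contradicts Eq. (11). Hence $|V(t)|\le Mk$ for all $t\ge\log_2(1/f)$.

*Step 2: activity outside a few patterns dies out.* Take any stretch of a trajectory whose states have at most $Mk$ neurons, and relabel it $V(0),\dots,V(t_0)$. Put $U_t=V(t)\cup\dots\cup V(t_0)$. Apply Lemma 2 with $K=(t_0+1)M$, and let $\Lambda$ be the set of heavy patterns for $U_0$. Let $n_tk$ be the number of neurons of $U_t$ outside these patterns.

For each neuron counted by $n_{t+1}$, choose a sweep after time $t$ in which it fired. Use the set it saw as its row of an array $c$. This is a test array on $U_t$, and $\langle c,A^\Lambda\rangle=0$. With $z=\langle c,c\rangle$, Eq. (3) and Lemma 2 give

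$$\frac\gamma2(n_{t+1}+z)\le\langle c,A\rangle\le\sqrt{\rho n_tz}+\varepsilon_1\le\frac\gamma2z+\frac{\rho}{2\gamma}n_t+\varepsilon_1.$$

Thus

$$n_{t+1}\le\frac{\rho}{\gamma^2}\,n_t+\frac{2\varepsilon_1}\gamma.$$

We have $\rho/\gamma^2<1$ and $n_0\le(t_0+1)M$. So we can choose $t_0$ large, and then $\varepsilon_1$ small, such that

$$\sqrt{2\rho M^2n_{t_0-1}}+\varepsilon_1\le\zeta^2/4.\tag{13}$$

*Step 3: almost every firing is explained by a memory.* Call the firing of neuron $i$ in a sweep *regular* if, for some $\mu$ and $s$, we have $i\in\xi^\mu(s)$ and the set $B_i$ seen by $i$ is within $5\zeta k$ of $[\xi^\mu(s)|\xi^\mu(s-1)]_i$.

In the last sweep of the stretch, let $D$ be the set of firing neurons with

$$k^{-1}\sum_{j\in B_i}(A_{ij}-A_{ij}^\Lambda)>\zeta/2.$$

Their rows form a test array on $U_{t_0-1}$ with $\langle c,c\rangle\le2M^2$. Lemma 2 and Eq. (13) give $|D|\le\zeta k/2$. By Eq. (9), only $o(k)$ neurons belong to two patterns of $\Lambda$. Every other firing neuron satisfies

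$$2\sum_{j\in B_i}A^\Lambda_{ij}\ge(1-2\zeta)(k+|B_i|)>0.$$

It therefore belongs to exactly one pattern $\mu\in\Lambda$. Its row of $A^\Lambda$ is the indicator of $P=[\xi^\mu(s)|\xi^\mu(s-1)]_i$, where $i\in\xi^\mu(s)$. Since $|P|=k+o(k)$, the inequality gives $k+|B_i|\le2.1k$, and then

$$|B_i\triangle P|\le2\zeta(k+|B_i|)+o(k)\le5\zeta k.$$

Return to the original time, and let sweep $t$ be the one that produces $V(t)$. We have shown that every sweep $t\ge t_*$ has at most $\zeta k$ irregular firings.

*Step 4: the memory cannot change.* Record a trajectory as the binary sequence of outcomes of its single-neuron updates. The set seen at an update is given by the preceding $N-1$ outcomes, which we call its window. Record each time shift of each memory in the same way, and call the resulting sequences templates. By Eq. (9), a template has $k+o(k)$ ones in every window, and distinct templates share $o(k)$ ones there. A regular firing is a one of some template that matches its window up to $5\zeta k$ errors.

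Consider a regular firing at update $n'$, after sweep $t_*$, with template $Y'$. Its window contains at least $(1-6\zeta)k$ firings that are ones of $Y'$, and at most $2\zeta k$ irregular firings. So it contains a regular firing. Let $n$ be the last one, with template $Y$.

The firings in this window that precede $n$ also lie in the window of $n$, so all but $5\zeta k$ of them are ones of $Y$. Those that follow $n$ are irregular. Hence $Y$ and $Y'$ share at least $(1-13\zeta)k$ ones in the window, which forces $Y=Y'$.

Let $t_1$ be the last sweep from $t_*$ on with a regular firing. Take $t_1=t_*$ if there is none, and $t_1=\infty$ if there is no last one. By the preceding argument, every sweep $t$ with $t_*\le t<t_1$ contains a regular firing. Its last regular firing and the next one are less than $N$ updates apart, so their windows cover the sweep. Their common template does not depend on $t$, and $V(t)$ is within $10\zeta k$ of the corresponding memory state. For $t>t_1$ all firings are irregular, so $|V(t)|\le\zeta k$. This proves (b).

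A periodic trajectory therefore follows a shifted memory if $t_1=\infty$, and the silent state otherwise. ∎

### IV. Existence of spurious attractors

In this section $m=1$ and $\tau>0$, so $\rho=\rho_0(1+\tau)$. We combine a second moment estimate with concentration, an idea due to Frieze [23].

**Lemma 4.** *Suppose $\sqrt{\rho_0s}<\theta+gs<\sqrt{\rho s}$ for some fixed $s\ge1/4$. Then, for some constant $c>0$, w.h.p. there are at least $e^{ckL}$ attractors whose states have at least $k/5$ neurons and share at most $k/20$ neurons with each pattern.*

*Proof.* Choose constants in the following order.

1. Choose $\beta>0$ with $\sqrt{\rho_0s}+4\beta<\theta+gs<\sqrt{\rho s}-4\beta$.
2. Put $K=4s+1+4/\sqrt{\rho_0s}$, and choose $\delta\le\min(\delta_0(K)/2,1/40)$.
3. Choose $r\le\delta$ as in Lemma 3.
4. Choose $\lambda<\sqrt{\rho/s}$ sufficiently close to $\sqrt{\rho/s}$, and $\varepsilon_1>0$ sufficiently small.

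Write $A(D,D')=\langle\mathbf 1_{D\times D'},A\rangle$. Call $S$ *uniform* if it has no $\delta$-heavy pattern and

$$\big|A(D,D')-\lambda|D||D'|/k^2\big|\le\varepsilon_1\qquad\text{for all }D,D'\subset S.$$

Subsets of uniform sets are uniform.

*Step 1: two moments.* Choose $s'\in(s,2s)$ with $\nu=\lambda^2s'/\rho<1$. Put $n=\lfloor s'k\rfloor$ and $I=\nu s'kL$. For $|S|=n$, define

$$X_S=\frac{2\lambda}\rho\,kL\,A(S,S),\qquad Y_S=e^{X_S}\mathbf 1\{S\text{ is uniform}\}.$$

By Lemma 1 with $\Lambda=\emptyset$, the weight $e^{X_S}\mathbf 1_{\mathcal E}$ has mean $e^{I+o(k)}$. Tilt the law by this weight. For $D,D'\subset S$ and $|u|\le1$, Lemma 1 then gives

$$\log\mathbb E_{\rm tilt}\,e^{kLuA(D,D')}=kL\big(u\lambda|D||D'|/k^2+O(u^2)\big)+o(k).$$

Each of the $4^n$ conditions for uniformity thus fails with tilted probability at most $e^{-c'kL}$, for some $c'>0$. Hence $\mathbb EY_S=e^{I+o(k)}$.

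For uniform $S$ we have $X_S\le2I(1+\varepsilon_2)$, where $\varepsilon_2=\varepsilon_1/(\lambda s'^2)$. Let $|S\cap S'|=un$ and $z=u^2/(1+u^2)$, so that $z\le u/2$. Then

$$Y_SY_{S'}\le e^{(1-z)(X_S+X_{S'})+4zI(1+\varepsilon_2)}\,\mathbf 1\{S\cup S'\text{ has no }2\delta\text{-heavy pattern}\}.$$

By Lemma 1,

$$\begin{aligned}\log\mathbb EY_SY_{S'}&\le2I(1-z)^2(1+u^2)+4zI(1+\varepsilon_2)+o(k)\\&=2I+2zI(1+2\varepsilon_2)+o(k)\\&\le2I+\nu'L|S\cap S'|+o(k),\end{aligned}$$

where $\nu'=\nu(1+2\varepsilon_2)<1$ for small $\varepsilon_1$.

Fix a set $\Gamma$ of $N'=\lceil f^{(1-\nu')/2}N\rceil$ neurons, and let $S,S'$ be independent random $n$-subsets of $\Gamma$. A hypergeometric moment generating function is at most the corresponding binomial one [24]. So the average of $e^{\nu'L|S\cap S'|}$ is at most $(1+nf^{-\nu'}/N')^n=e^{o(k)}$. Applying the Cauchy–Schwarz inequality to $\sum_SY_S$, we find that $\Gamma$ contains a uniform $n$-set with probability at least $e^{-o(k)}$.

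*Step 2: concentration.* We use Talagrand's inequality in the following form [25, Theorem 7.7.1]. Let $X$ be a function of independent coordinates that changes by at most one when one coordinate changes. Suppose that, whenever $X\ge n$, some $n$ coordinates certify this. Then

$$\mathbb P(X\le n-u\sqrt n)\,\mathbb P(X\ge n)\le e^{-u^2/4}.$$

Let $X$ be the largest size of a uniform subset of $\Gamma$. Let coordinate $i$ consist of $(\eta^\mu_i)_\mu$ and the jitter and labels of the pairs $\{j,i\}$ with $j<i$. Uniformity of $S$ depends only on the coordinates in $S$ and passes to subsets, so both hypotheses hold. With $u\sqrt n=n-sk$, Step 1 gives $\mathbb P(X\le sk)\to0$.

Put $n_0=\lfloor sk\rfloor$. Let $\mathcal F$ be a maximal family of uniform $n_0$-sets with pairwise intersections below $n_0/2$. W.h.p. the network is such that a random $N'$-set contains a uniform $n_0$-set with probability at least $1/2$. By maximality, it then contains at least half of a member of $\mathcal F$. Therefore

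$$\tfrac12\le|\mathcal F|\,2^{n_0}(N'/N)^{n_0/2},$$

and $|\mathcal F|\ge e^{ckL}$.

*Step 3: uniform sets trap the dynamics.* Let $S$ be a uniform $n_0$-set, and let $|D|=dk=\lceil rk/4\rceil$. We consider margins for the pair $(S,S)$.

If $D\subset S$, its mean field is at least $\lambda s-4\varepsilon_1/r-o(1)\ge\sqrt{\rho s}-2\beta$. So fewer than $rk/4$ neurons of $S$ have margin below $\beta$.

Now suppose that $D$ is disjoint from $S$ and all its neurons have margin below $\beta$. Their fields exceed $\sqrt{\rho_0s}+2\beta$, and $S\cup D$ has no $2\delta$-heavy pattern. The array

$$\tilde c=\frac2{\sqrt{\rho s}}\mathbf 1_{S\times S}+\frac2{\sqrt{\rho_0s}}\mathbf 1_{D\times S}$$

has $q(\tilde c)=4(s+d)+O(1/k)$. By the choice of $\lambda$ and $\varepsilon_1$,

$$\langle\tilde c,A\rangle\ge2(s+d)+2\beta d/\sqrt{\rho_0s}.$$

There are at most $e^{(s+d)kL+O(k)}$ pairs $(S,D)$. By Lemma 1 and Markov's inequality, w.h.p. none of them has these properties.

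By Lemma 3, the ball of radius $rk$ around each member of $\mathcal F$ is invariant, so it contains an attractor. These balls are disjoint. Their states have at least $(s-r)k-1\ge k/5$ neurons, and share at most $(\delta+r)k\le k/20$ neurons with each pattern. ∎

### V. Proof of Theorem 2

**Lemma 5.** *Let $m=1$ and $0<y<\sqrt{\rho_0}$. W.h.p. at least $k$ neurons outside $\eta^1$ have $h_i(\eta^1)\ge y$.*

*Proof.* Let $n_i$ be the number of patterns containing neuron $i$. Condition on $\eta^1$ and on all $\eta_i^\mu$ with $i\notin\eta^1$. W.h.p. $|\eta^1|\sim k$, any two neurons occur together in at most $2pf^2$ patterns, and the set

$$\Gamma=\{i\notin\eta^1:|n_i-pf|\le2\sqrt{pf}\}$$

has at least $N/2$ elements. The columns $(A_{ij})_{i\in\Gamma}$, for $j\in\eta^1$, are conditionally independent and identically distributed.

Changing $n_i$ by one replaces a centered summand of $x_{ij}$ by another, both of variance $O(f/\sigma^2)$. It therefore changes $\mathbb E[W_{ij}\mid n_i]$ by $O(f/\sigma^2)$. For $i\in\Gamma$, this mean is thus within $O(f\sqrt{pf}/\sigma^2)=O(\sqrt f/\sigma)$ of $\mathbb EW_{ij}$. Fixing $\eta_j^1=1$ shifts $x_{ij}$ by only $O(f/\sigma)$. So $A_{ij}$ has conditional mean $O(\sqrt f)$.

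For distinct $i,i'\in\Gamma$, the variables $x_{ij}$ and $x_{i'j}$ have variances $1+o(1)$ and covariance $O(f)$. The third absolute moments of their summands add to $O(1/\sigma)$. As in Step 3 of Lemma 1, for fixed $t$,

$$\operatorname{Var}A_{ij}\sim\sigma^2/\kappa,\qquad\operatorname{Cov}\big(e^{tLA_{ij}/k},e^{tLA_{i'j}/k}\big)=O\big(\sigma^{-2}(f+1/\sigma)\big).$$

Write $h_i=h_i(\eta^1)$. Multiplying over $j\in\eta^1$ gives

$$M_i(t):=\mathbb Ee^{tLh_i}=e^{L(\rho_0t^2/4+o(1))},\qquad\mathbb Ee^{tL(h_i+h_{i'})}=(1+o(1))M_i(t)M_{i'}(t).$$

Put $y'=y+\beta$ and $t=2y'/\rho_0$, with $\beta>0$ so small that $y'^2/\rho_0+t\beta<\nu$ for some $\nu<1$. Let

$$Y_i=M_i(t)^{-1}e^{tLh_i}\mathbf 1\{|h_i-y'|\le\beta\}.$$

Under the law tilted by $e^{tLh_i}$, the formula for $M_i$ and a Chernoff bound give $h_i\to y'$ in probability. Hence $\mathbb EY_i\to1$. Also $Y_i\le f^{-\nu}=o(N)$, and $\mathbb EY_iY_{i'}\le1+o(1)$ for $i\ne i'$.

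By Chebyshev's inequality, $\sum_{i\in\Gamma}Y_i\ge N/3$ w.h.p. So at least $Nf^\nu/3\gg k$ of the $Y_i$ are nonzero. ∎

We now prove Theorem 2. Here $\rho>1$. Put $\vartheta_1=(1+\sqrt\rho)/2$. Put $\vartheta_0=\vartheta_1$ if $\tau\le0$, and $\vartheta_0=\sqrt{\rho_0}/2$ if $\tau>0$. In both cases $\vartheta_0<\sqrt{\rho_0}$.

In the first two cases below, we suppose that consecutive states $V,V'$ are both within $\varepsilon k$ of $\eta^1$, and derive a contradiction. The sets $V'$, $V\cup V'$ and $[V'|V]_i$ then have between $(1-3\varepsilon)k$ and $(1+3\varepsilon)k$ elements.

*Case $\theta+g\ge\vartheta_1$.* Let $c$ have rows $[V'|V]_i$ for $i\in V'$. Eq. (3) gives $\langle c,A\rangle\ge(1-3\varepsilon)^2\vartheta_1$.

Apply Lemma 2 to $V\cup V'$ with $\varepsilon_1=\varepsilon$. Pattern 1 is heavy, so $n\le2\varepsilon$. By Eq. (9), the bounded entries of $A^\Lambda$ exceed one on only $o(k^2)$ pairs. So $\langle c,A\rangle\le1+O(\sqrt\varepsilon)$. Since $\vartheta_1>1$, this is a contradiction for small $\varepsilon$.

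*Case $\theta+g\le\vartheta_0$.* Fix $y\in(\vartheta_0,\sqrt{\rho_0})$. By Lemma 5, there is a set $D$ of $\lceil\varepsilon k\rceil$ neurons outside $V'\cup\eta^1$ with $h_i(\eta^1)\ge y$. They did not fire, so $h_i([V'|V]_i)<(1+3\varepsilon)\vartheta_0$. Eq. (12) gives

$$y-(1+3\varepsilon)\vartheta_0\le16C_0\sqrt\varepsilon,$$

which is false for small $\varepsilon$.

In both cases no trajectory follows memory 1, and the choice of $\varepsilon$ does not depend on $\theta$ or $g$.

*Remaining case.* Now $\tau>0$ and $\sqrt{\rho_0}/2<\theta+g<\sqrt\rho$. Consider the function $(\theta+gs)/\sqrt s$. If $g>0$, it is below $\sqrt\rho$ at $s=1$ and tends to infinity with $s$. If $g=0$, it is above $\sqrt{\rho_0}$ at $s=1/4$ and tends to zero. Either way it lies in $(\sqrt{\rho_0},\sqrt\rho)$ for some $s\ge1/4$. The attractors given by Lemma 4 are spurious when $\varepsilon<1/5$. ∎

### VI. Proof of Theorem 3

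This is a counting argument of the kind used in [26]. The dynamics is determined by $W$ and by one integer threshold in $\{0,\dots,N\}$ for each value of $|B|$. So there are at most $e^{(H(R)+o(1))N^2}$ networks, of which at most $e^{(H(R)/2+o(1))N^2}$ are symmetric.

Fix a network, and let $\Omega$ be the family of sets $V(0)\cup V(1)$, where $V$ ranges over its periodic trajectories. The network can be $\varepsilon$-clean only if $\Omega$ is covered by $p+1$ balls of radius $2\varepsilon k$. Fix one such cover, depending only on the network.

Every trajectory is eventually periodic. So if the network is $\varepsilon$-clean, every pattern is within $2\varepsilon k$ of $\Omega$, and hence within $4\varepsilon k\le4\varepsilon fN$ of a center of the cover. At most $e^{(4\varepsilon+o(1))fNL}$ sets have this property. A given set of size $(1+o(1))fN$ equals a given pattern with probability at most $e^{-(1-o(1))fNL}$.

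The patterns are independent, and $pfNL\sim aN^2$. Thus the probability that Eq. (9) holds and this network is $\varepsilon$-clean is at most $e^{-((1-4\varepsilon)a-o(1))N^2}$. A union bound over networks completes the proof. ∎
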